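\documentclass[prl,onecolumn,superscriptaddress]{revtex4}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cB}{\mathcal B}
\newcommand{\bH}{\mathbf H}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Persistent spatial patterns in locally balanced networks of spiking
neurons with fast, broad inhibition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
It has been argued that pattern formation by broad inhibition is incompatible
with the balanced state of a large neuronal network. We prove that the two are
compatible when balance is required only of neurons that fire. The model is a
ring of leaky integrate--and--fire neurons with frozen random connections of
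strength $N^{-1/2}$, instantaneous synapses, subtractive reset, no lower voltage
barrier, and inhibitory spikes delivered first. We assume that the connection
profiles have suitable corners at zero distance, that connections among
inhibitory neurons are local, and that net feedback is inhibitory. Then, from
every initial state, the time averages of the mean square firing rate and of the
net input to active neurons are bounded uniformly in $N$. For flat positive
drive and nonsingular balance equations, one Fourier mode with net positive
feedback allows a weak cue to start a pattern that lasts forever. Under a
further condition, verified on an open set of profiles, a pattern of least
energy keeps its position for times $o(N^{1/6})$. For analytic profiles,
including Gaussians, flat input admits no such patterns unless the balance
equations are singular.
\end{abstract}

\maketitle

Two ideas organize much of the theory of cortical circuits. The first is that
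strong excitation and inhibition cancel dynamically, leaving a net input of
order one~\cite{vVS}. The second is that local excitation and broad inhibition
produce localized activity, whose position can store a continuous
variable~\cite{Amari,BenYishai}. The two are hard to combine, since cancellation
imposes a linear equation on the firing rates while patterns require
nonlinearity. Rosenbaum and Doiron~\cite{RD} studied this conflict in spiking
networks with distance-dependent connections. For Gaussian profiles, their mean
field analysis requires excitation to be at least as broad as inhibition. They
concluded that mechanisms built on broad inhibition cannot operate together with
balance in the continuum limit.

Balanced ring networks have been treated by mean field theory~\cite{vVS05}, and
their spatiotemporal instabilities by linear analysis and
simulation~\cite{Pyle}. Continuous memories have been obtained by adding
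short-term plasticity~\cite{Hansel} or derivative feedback~\cite{Lim}, or by
tuning the balance equations to be singular~\cite{Shaham}. Baker, Zhu and
Rosenbaum~\cite{Baker} observed that nonlinearity returns when some neurons are
silenced by excess inhibition. Li and Pehlevan~\cite{Li} simulated tightly
balanced ring attractors with designed weights, but left convergence of the
spiking dynamics unproved. The closest rigorous results that we know concern
spiking networks designed to solve convex problems~\cite{Tang,Chou}, and
finite-time limits of diffusions with all-to-all, finite-rank coupling near a
stable balanced manifold~\cite{MacLaurin}.

Here we prove that a randomly connected, strongly coupled spiking network can
form and retain spatial patterns at bounded rates, with its active neurons
balanced. No mean field closure, plasticity or tuning of weights is used. The
obstruction found in~\cite{RD} comes from the smoothness of the Gaussian. Under
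the assumptions listed below, which include fast inhibition and a corner in the
profiles at zero distance, the stability conditions of~\cite{RD} are needed only
at high spatial frequencies. Net positive feedback at a low frequency then
produces a pattern without destroying balance among the neurons that fire.

\paragraph{Network model.}

One excitatory ($\alpha=\ee$) and one inhibitory ($\alpha=\ii$) neuron sit at
each site $x_k=k/N$ of the ring $\Gamma=\mathbb R/\mathbb Z$. Put
$\epsilon=N^{-1/2}$. The weights $J^{kl}_{\alpha\beta}$ are independent and fixed
in time. Each equals $\epsilon j_{\alpha\beta}\ge0$ with probability
$p_{\alpha\beta}(x_k-x_l)$ and is zero otherwise. Write
$w_{\alpha\beta}=j_{\alpha\beta}p_{\alpha\beta}$. In units of the membrane time
constant,
\begin{equation}\label{E:model}
dv_{\alpha k}=\bigl(-v_{\alpha k}+\sqrt N j_\alpha(x_k)\bigr)dt
+\sum_l\bigl(J^{kl}_{\alpha\ee}\,ds_{\ee l}-J^{kl}_{\alpha\ii}\,ds_{\ii l}\bigr)
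-ds_{\alpha k},
\end{equation}
where $s_{\alpha k}$ counts spikes. The threshold is $1$, and a spike lowers the
neuron's own potential by $1$. Instantaneous synapses require a rule for
cascades. Time advances only when all potentials are below $1$. Otherwise one
neuron with $v\ge1$ fires, all potentials are updated, and the test is repeated.
The neuron that fires is inhibitory whenever an inhibitory neuron has $v\ge1$,
and the choice is otherwise arbitrary. This rule is what we mean by fast
inhibition.

Define spike traces by $dr=-r\,dt+ds$ with any $r(0)\ge0$, and put $\mu=v+r$.
The time average of $r_{\alpha k}$ is the firing rate of the neuron, and
$\mu_{\alpha k}$ is its total input filtered by the membrane. Initial data are
values before any spike at time $0$.

For vectors in $\mathbb R^N$ or $\mathbb R^{2N}$ we write
$\ip xy=N^{-1}\sum x_ky_k$, $\|x\|^2=\ip xx$ and $\|x\|_1=N^{-1}\sum|x_k|$.
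Functions are identified with their values at the sites, and a vector of rates
with the measure $N^{-1}\sum r_k\delta_{x_k}$. Fourier coefficients are written
$\wt g(n)$, with $\overline g=\wt g(0)$. The degree of balance is measured by
\[
\cB(t)=\|r\|^2+\|\mu_\ii\|_1+\ip{\min(1,r_\ee)}{|\mu_\ee|}.
\]
We call a family of solutions \emph{locally balanced} if
\begin{equation}\label{E:bal}
\limsup_{T\to\infty}\frac1T\int_0^T\cB\,dt\le C
\quad\text{with $C$ independent of $N$.}
\end{equation}
Thus rates are bounded in mean square. Moreover, inputs of order $\sqrt N$ cancel
to order one, on average over all inhibitory neurons and all recently active
excitatory neurons. Silent excitatory neurons may be strongly inhibited, as
in~\cite{Baker}. This exception is necessary for patterns: for flat input,
nonsingular balance equations imposed at every site have only the flat solution.

\paragraph{Conditions on the existence of balanced patterns.}

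We make four assumptions.
\begin{itemize}
\item[(A1)] Each $w_{\alpha\beta}$ is even and is $C^2$ on $[0,1]$, so it may have
a corner at the origin, of size $a_{\alpha\beta}=-w_{\alpha\beta}'(0^+)$. Also
$\overline w_{\ii\ii}>0$, $j_\ee\in C^2(\Gamma)$, and $j_\ii$ is a positive
constant.
\item[(A2)] $a_{\ee\ii},a_{\ii\ee}\ge0$, and for some $\sigma>0$ we have
$\sigma^2w_{\ii\ii}''\ge w_{\ii\ii}$, $\sigma^2w_{\ee\ii}''\le w_{\ee\ii}$ and
$\sigma^2w_{\ii\ee}''\le w_{\ii\ee}$ on $(0,1)$.
\item[(A3)] $a_{\ee\ii}a_{\ii\ee}>a_{\ee\ee}a_{\ii\ii}$ and
$a_{\ee\ee}<a_{\ii\ii}$.
\item[(A4)] The effective profile $H$, defined by
$\wt H=\wt w_{\ee\ii}\wt w_{\ii\ee}/\wt w_{\ii\ii}-\wt w_{\ee\ee}$, satisfies
$\int H*\rho\,d\rho>0$ for every nonzero finite measure $\rho\ge0$.
\end{itemize}
Condition (A2) compares three profiles with an exponential of length $\sigma$.
Connections among inhibitory neurons are at least that local, while connections
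between the populations are at least that broad. Condition (A4) excludes runaway
excitation but allows $\wt H(n)<0$ for $n\ne0$. Integration by parts gives
\begin{equation}\label{E:tail}
\wt w_{\alpha\beta}(n)=\frac{a_{\alpha\beta}+o(1)}{2\pi^2n^2}
\qquad(|n|\to\infty).
\end{equation}
Hence (A3) is the high-frequency limit of the two inequalities
$\wt w_{\ee\ii}\wt w_{\ii\ee}>\wt w_{\ee\ee}\wt w_{\ii\ii}$ and
$\wt w_{\ee\ee}<\wt w_{\ii\ii}$, which~\cite{RD} imposes at every mode as
$N\to\infty$.

To see that $H$ is well defined, note from (A2) that
$(1-\sigma^2\partial^2)w_{\ii\ii}=2\sigma^2a_{\ii\ii}\delta_0-\psi$, where
$\psi\ge0$ is continuous and
$\overline\psi=2\sigma^2a_{\ii\ii}-\overline w_{\ii\ii}$. So $a_{\ii\ii}>0$ and
$\wt w_{\ii\ii}(n)\ge\overline w_{\ii\ii}/(1+4\pi^2\sigma^2n^2)$. By a Neumann
series, $\wt w_{\ee\ii}/\wt w_{\ii\ii}$ is the transform of
$(a_{\ee\ii}/a_{\ii\ii})\delta_0$ plus a continuous function. Therefore
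\[
H''=-2a\,\delta_0+b,\qquad
a=a_{\ee\ii}a_{\ii\ee}/a_{\ii\ii}-a_{\ee\ee}>0,\qquad b\in C(\Gamma).
\]
The effective drive is
$f=j_\ee-j_\ii\overline w_{\ee\ii}/\overline w_{\ii\ii}$. For a finite measure
$\rho\ge0$ put
\[
\cE(\rho)=\tfrac12\int H*\rho\,d\rho-\int f\,d\rho,\qquad
u_\rho=f-H*\rho,\qquad q_\rho=\frac{b*\rho-f''}{2a}.
\]
Here $\sqrt N u_\rho$ is the mean input to excitatory neurons that fire at rate
$\rho$ when inhibitory neurons are balanced. We have $u_\rho''=2a(\rho-q_\rho)$,
so that for $\ell<1/2$
\begin{equation}\label{E:second}
u_\rho(x+\ell)+u_\rho(x-\ell)-2u_\rho(x)
=2a\int(\ell-|y-x|)_+\,\bigl(\rho(dy)-q_\rho(y)\,dy\bigr).
\end{equation}
Under weak convergence of $\rho$, the energy $\cE$ converges and $u_\rho,q_\rho$
converge uniformly. By (A4) and compactness,
$\int H*\rho\,d\rho\ge c_0\rho(\Gamma)^2$ for some $c_0>0$. So $\cE$ attains its
minimum $\cE_{\min}$, and we call the minimizers \emph{ground states}.

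A measure $\rho$ is \emph{steady} if $u_\rho\le0$, with equality on the support
of $\rho$. Ground states are steady, by the first variation. At any point $x$ in
the support of a steady $\rho$, Eq.~\eqref{E:second} gives
$\rho([x-\ell/2,x+\ell/2])\le2\ell\max|q_\rho|$. So $\rho$ has a bounded density
and $u_\rho'$ is Lipschitz. Since $u_\rho''=0$ almost everywhere on
$\{u_\rho=0\}$,
\begin{equation}\label{E:steady}
\rho=q_\rho\,\mathbf 1_{\{u_\rho=0\}}.
\end{equation}
We say that the model has \emph{sharp edges} if $q_\rho>0$ on $\{u_\rho=0\}$ for
every ground state.

The network is \emph{prepared in} a bounded density $\rho^0\ge0$ if
$\|v_\ee(0)-\sqrt Nu_{\rho^0}\|+\|v_\ii(0)\|=\mathcal O(1)$. In that case we start
$r_\ee$ at the averages of $\rho^0$ over the intervals $[x_{k-1},x_k]$, and
$r_\ii$ at the matching value given after Lemma~\ref{L:energy}.

The next three theorems assume (A1)--(A4). They hold for large $N$ on a set of
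connectivity matrices of probability at least $1-1/N$. This set does not depend
on the initial state, the time or the choices made in cascades.

\begin{theorem}[Balance]\label{T:bal}
Every solution has finitely many spikes in bounded time and satisfies
Eq.~\eqref{E:bal}, with one constant $C$ for all initial states. The long-run
fraction of time that $r_\ee$ spends outside a fixed weak neighborhood of the
steady profiles is $\mathcal O(N^{-1/2})$.
\end{theorem}

No condition is placed on the width of the input $j_\ee$ or of $w_{\ee\ee}$.

\begin{theorem}[Pattern formation]\label{T:pat}
Let $f$ be a positive constant, let $\wt H(n)\ne0$ for all $n$, and put
$\overline\nu=f/\overline H$.

(i) If $\wt H(n)>0$ for all $n$, activity becomes flat. For each $n$,
$\limsup_{t\to\infty}|\wt r_\ee(n,t)-\overline\nu\delta_{n0}|\to0$ as
$N\to\infty$, uniformly over initial states.

(ii) Otherwise there is $c_*>0$ with the following property. If the network is
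prepared in any $\rho^0$ with $\cE(\rho^0)<\cE(\overline\nu)$, there is $t_*$
independent of $N$ such that, for large $N$,
\[
\max_{n:\,\wt H(n)<0}|\wt r_\ee(n,t)|\ge c_*\qquad\text{for all }t\ge t_*.
\]
\end{theorem}

In (ii) one can take $\rho^0=\overline\nu+\delta\cos2\pi n(x-x_0)$, with
$\wt H(n)<0$ and any fixed $\delta\in(0,\overline\nu]$. A voltage kick that is an
arbitrarily small fraction of the external drive therefore starts a permanent
pattern, whose size is bounded below independently of the kick.

\begin{theorem}[Memory]\label{T:mem}
Let $f$ be a positive constant and assume sharp edges. Prepare the network in a
ground state $\rho^0$. Then $T^{-1}\int_0^T\cB\,dt=\mathcal O(1)$ uniformly in
$T\ge1$. If $0\le t_N=o(N^{1/6})$, every weak limit point of $r_\ee(t_N)$ is a
ground state with the same support as $\rho^0$.
\end{theorem}

Translates of ground states are ground states, so the position of a pattern is a
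continuous memory.

\paragraph{Examples with exponential connectivity --}

Let $E$ be the periodization of $e^{-|x|/\sigma}/(2\sigma)$ with $\sigma=0.1$, so
that $E-\sigma^2E''=\delta_0$. Take constant inputs with $j_\ii>0$ and $f>0$.

First let $w_{\ee\ee}$ be a periodized Gaussian of width $\sigma_\ee=0.05$, and
let the other three profiles be multiples of $E$. Both inhibitory projections are
then broader than recurrent excitation, and (A1)--(A3) hold with $a_{\ee\ee}=0$.
Suppose that
$\gamma=\overline w_{\ee\ii}\overline w_{\ii\ee}/
(\overline w_{\ee\ee}\overline w_{\ii\ii})$ lies in $[2,3]$. Since
$\gamma>\sqrt{2/\pi}\,(\sigma/\sigma_\ee)e^{\sigma_\ee^2/2\sigma^2}\approx1.81$,
we have $H>0$, which gives (A4). Since
$\gamma<(1+0.64\pi^2)e^{-0.08\pi^2}\approx3.32$, we have $\wt H(4)<0$.
Theorem~\ref{T:bal} applies, and Theorem~\ref{T:pat}(ii) applies for all but
finitely many such $\gamma$.

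For a single bump, keep the weight ratios of~\cite{RD} and make part of the
inhibition global:
\[
w_{\ee\ee}=0.5(1+\cos2\pi x),\quad w_{\ee\ii}=0.4E+0.6,\quad
w_{\ii\ee}=0.7E,\quad w_{\ii\ii}=E.
\]
Then $H=0.28E-0.08-0.5\cos2\pi x$. We have $\wt H(0)=0.2$ and
$-0.05<\wt H(\pm1)<0$, and all other coefficients are positive. So (A1)--(A4)
hold, and $u_\rho\not\equiv0$ for a ground state $\rho$. Moreover
\[
u_\rho-\sigma^2u_\rho''=0.28(\phi-\rho),
\]
where $\phi=q_\rho+u_\rho/0.28$ is a trigonometric polynomial of degree at most
one. Call a component of $\{u_\rho<0\}$ a gap. At the minimum of $u_\rho$ in a gap
we have $\phi<0$, so $\{\phi\le0\}$ is a nondegenerate arc that meets every gap.
On this arc $\rho=0$, by Eq.~\eqref{E:steady}. If $u_\rho$ vanished at a point of
the arc, then so would $u_\rho'$, and $\sigma^2u_\rho''-u_\rho=-0.28\phi$ would
force $u_\rho>0$ nearby. Hence the edges are sharp and there is exactly one gap.

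Center the gap at the origin. Since $u_\rho=u_\rho'=0$ at its ends, $\phi$ is
orthogonal on the gap to $\sinh(x/\sigma)$ and $\cosh(x/\sigma)$. The first
relation removes the sine term of $\phi$, and the second determines $\phi$ up to a
factor. That factor is fixed by the mass, which is $-2\cE_{\min}/f$ for every
ground state. So each ground state is a truncated cosine bump determined by its
support. Theorem~\ref{T:mem} then gives $r_\ee(t_N)\to\rho^0$, wherever the bump
is placed.

Neither example is tuned. Shortening the length constant of $w_{\ii\ii}$ slightly
makes (A2) strict for a slightly smaller $\sigma$. The quantities $f,H,a,b$ depend
continuously on the inputs and on the profiles in $C^2[0,1]$, and limits of ground
states are ground states. Hence all the hypotheses used above, including sharp
edges in the second example, hold on open sets of even profiles and constant
inputs.

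\paragraph{An energy for the spiking network --}

We now turn to the proofs. Constants $c,C>0$ do not depend on $N$, and $N$ is
large. The view of a spike as a descent step for a quadratic function of the traces
comes from~\cite{Boerlin}, and the elimination of inhibitory rates from such a
function appears in~\cite{Li}. Here the energy may be nonconvex, and the random
weights destroy the gradient structure.

Let $W_{\alpha\beta}$ and $\bH$ be the matrices $N^{-1}w_{\alpha\beta}(x_k-x_l)$
and $N^{-1}H(x_k-x_l)$, and let $\theta$ be the cyclic shift. Define the symmetric
circulant matrices
\begin{gather*}
M=W_{\ii\ii}+\epsilon,\qquad P=M^{-1}W_{\ee\ii},\qquad Q=M^{-1}W_{\ii\ee},\qquad
H_\epsilon=PW_{\ii\ee}-W_{\ee\ee}+\epsilon,\\
K=\frac{N^2}{2a_{\ii\ii}}(2-\theta-\theta^{-1}),\qquad S=(1+\epsilon K)^{-1}.
\end{gather*}

\begin{lemma}\label{L:lattice}
The matrices $P,Q,S$ have nonnegative entries and bounded row sums, and $S1=1$.
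Also $\|K\bH\|\le C$ and $H_\epsilon=S\bH S+\epsilon R$, where $\|R\|\le C$ and
$\ip x{Rx}\ge c\|x\|^2-C\|x\|_1^2$.
\end{lemma}

\begin{proof}
A matrix with nonpositive off-diagonal entries and positive row sums has a
nonnegative inverse. This covers $S$. Let $h=1/N$ and
$L=2\cosh(h/\sigma)-\theta-\theta^{-1}$. Then
\[
(Lw)(x)=\frac1\sigma\int_{-h}^h\sinh\frac{h-|y|}{\sigma}\;
(w-\sigma^2w'')(x+y)\,dy,
\]
with $w''$ taken in the sense of distributions. By (A2), $LW_{\ee\ii}$ and
$LW_{\ii\ee}$ are nonnegative, while $LM$ has nonpositive off-diagonal entries and
positive row sums. So $P=(LM)^{-1}LW_{\ee\ii}$ is nonnegative, and so is $Q$.

For $|n|\le N/2$, the eigenvalue of $W_{\alpha\beta}$ at mode $n$ is
$\sum_l\wt w_{\alpha\beta}(n+lN)=\wt w_{\alpha\beta}(n)+\mathcal O(N^{-2})$, and
similarly for $\bH$. All of these are bounded in modulus by a constant times the
eigenvalue of $W_{\ii\ii}$, which is positive. So $P$ and $Q$ have bounded norms,
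and hence bounded row sums. It also follows that
$W_{\ee\ii}W_{\ii\ee}W_{\ii\ii}^{-1}-W_{\ee\ee}=\bH+\mathcal O(N^{-2})$ in norm.
Using $1-S=\epsilon KS$, we find
\[
R=1-PW_{\ii\ee}W_{\ii\ii}^{-1}+K\bH S(1+S)+\mathcal O(N^{-3/2}).
\]
Now use Eq.~\eqref{E:tail} and
$\sum_l(n+lN)^{-2}=\pi^2/(N\sin(\pi n/N))^2$. The eigenvalues of
$KW_{\alpha\beta}$ and $K\bH$ are bounded, and they tend to
$a_{\alpha\beta}/a_{\ii\ii}$ and $a/a_{\ii\ii}$ as $|n|\to\infty$, uniformly in
$N\ge2|n|$. Thus $R$ is bounded, $P(n)=(a_{\ee\ii}/a_{\ii\ii})S(n)+o(1)$, and
\[
R(n)=1-\frac{a_{\ee\ee}}{a_{\ii\ii}}S(n)+\frac a{a_{\ii\ii}}S(n)^2+o(1).
\]
Since $0<S(n)\le1$, (A3) gives $R(n)\ge c$ outside a fixed finite set of modes. On
that set, use $|\wt x(n)|\le\|x\|_1$.
\end{proof}

Let $Z$ be the signed $2N\times2N$ weight matrix minus its expectation.
Integrating Eq.~\eqref{E:model} gives, for a constant vector $\zeta$,
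\begin{equation}\label{E:v}
v=V+\xi,\qquad
V_\alpha=\sqrt N\,(j_\alpha+W_{\alpha\ee}r_\ee-W_{\alpha\ii}r_\ii)-r_\alpha,\qquad
\xi=Zr+e^{-t}\zeta.
\end{equation}
Put $\kappa=M^{-1}j_\ii$, a constant that tends to $j_\ii/\overline w_{\ii\ii}>0$.
Put also $y=r_\ii-Qr_\ee-\kappa$ and $f_N=j_\ee-Pj_\ii=f+\mathcal O(\epsilon)$.
Then
\[
V_\ii=-\sqrt N\,My,\qquad U:=V_\ee-PV_\ii=\sqrt N\,(f_N-H_\epsilon r_\ee).
\]
Our Lyapunov function is
\[
F=\sqrt N\Bigl(\tfrac12\ip{r_\ee}{H_\epsilon r_\ee}-\ip{f_N}{r_\ee}
-\cE_{\min}\Bigr)+\Lambda G+C_1,\qquad G=\tfrac12\sqrt N\ip y{My},
\]
with constants $\Lambda\ge1$ and $C_1$ chosen below.

Write $\nu=Sr_\ee$, $u=u_\nu$ and $m=\|r_\ee\|_1=\|\nu\|_1$. Since $S(n)\to1$ for
each $n$, the measures $\nu$ and $r_\ee$ have the same weak limits. Define the
dissipation
\[
\cD=\sqrt N\Bigl(\ip{|u|}\nu+\int_\Gamma u_+\Bigr)+\|r\|^2+G+\|v_\ii\|_1 .
\]
Lemma~\ref{L:lattice} and $Sf=f+\mathcal O(\epsilon)$ give
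\begin{align}
F&=\sqrt N(\cE(\nu)-\cE_{\min})+\tfrac12\ip{r_\ee}{Rr_\ee}+\Lambda G+C_1
+\mathcal O(m),\label{E:F}\\
\ip U{r_\ee}&=\sqrt N\ip u\nu-\ip{r_\ee}{Rr_\ee}+\mathcal O(m),\label{E:Ur}\\
\|U-\sqrt Nu\|&+\|U-\sqrt NSu\|\le C(1+\|r_\ee\|).\label{E:Uu}
\end{align}
Since $G\ge\frac12\|y\|^2+c\sqrt N\ip y1^2$, we have
\begin{equation}\label{E:ri}
\|r\|^2\le C(1+\|r_\ee\|^2+G),\qquad\|r\|_1^2\le C(1+m^2+\epsilon G).
\end{equation}
By (A4), $m^2$ is bounded both by $C(1+\cE(\nu)-\cE_{\min})$ and by
$C(1+\ip{|u|}\nu)$. For $C_1$ large, every state therefore satisfies
\begin{equation}\label{E:coercive}
F\ge c\|r\|^2+c\sqrt N(\cE(\nu)-\cE_{\min}),\qquad
\|r\|_1^2\le C+C\epsilon\min(F,\cD).
\end{equation}

\begin{lemma}\label{L:descent}
For $\Lambda$ large, $\dot F\le-c\cD+C(1+\|\xi\|)$ between spikes. A spike of
neuron $(\alpha,k)$ increases $F$ by at most $N^{-1}(C+(A\xi)_{\alpha k})$. Here
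$\xi$ is evaluated just before the spike, and
$A(x_\ee,x_\ii)=(x_\ee-(P+\Lambda Q)x_\ii,\ \Lambda x_\ii)$.
\end{lemma}

\begin{proof}
Between spikes $\dot r=-r$, so
$\dot F=\ip U{r_\ee}-2\Lambda G+\Lambda\kappa\ip{V_\ii}1$. All potentials are below
$1$, and hence $\ip{V_\ii}1\le2-\|v_\ii\|_1+\|\xi\|$. The function $u$ is
$C(1+m)$-Lipschitz, and
\begin{equation}\label{E:Uv}
U=v_\ee-Pv_\ii-\xi_\ee+P\xi_\ii .
\end{equation}
So Eq.~\eqref{E:Uu} and $v_\ee<1$ give
\begin{equation}\label{E:uplus}
\sqrt N\int u_+\le C(1+\|r\|+\|v_\ii\|_1+\|\xi\|).
\end{equation}
The next step uses the corner. Multiplying $u''=2a(\nu-q_\nu)$ by $u_+$ and
integrating gives
\begin{equation}\label{E:kato}
\ip{u_+}\nu=\int q_\nu u_+-\frac1{2a}\int(u_+')^2\le C(1+m)\int u_+ .
\end{equation}
Fix $m_0\ge1$ such that $\ip u\nu\le-c_0m^2/2$ whenever $m\ge m_0$. For such $m$
we also have $\ip{|u|}\nu+\int u_+\le Cm^2$. For $m\le m_0$, write
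$\ip u\nu=-\ip{|u|}\nu+2\ip{u_+}\nu$ and apply Eqs.~\eqref{E:kato}
and~\eqref{E:uplus}. In both cases Eq.~\eqref{E:Ur} yields
\[
\ip U{r_\ee}\le-c\sqrt N\Bigl(\ip{|u|}\nu+\int u_+\Bigr)-c\|r_\ee\|^2
+C(1+\|r\|+\|v_\ii\|_1+\|\xi\|),
\]
with constants independent of $\Lambda$. Choose $\Lambda$ so that
$\Lambda\kappa\ge C+1$. Then Eq.~\eqref{E:ri} and Young's inequality give the first
claim.

As a function of $r$, $F$ is quadratic with gradient $-AV$ for the inner product
$\ip\cdot\cdot$. The diagonal blocks of its Hessian are
$\sqrt N(H_\epsilon+\Lambda QMQ)$ and $\sqrt N\Lambda M$. Both lie between
$\pm C\sqrt NM$ as quadratic forms, so their diagonal entries are bounded. A spike
thus changes $F$ by $-N^{-1}(Av-A\xi)_{\alpha k}+\mathcal O(1/N)$. At an inhibitory
spike, $(Av)_{\ii k}\ge\Lambda$. At an excitatory spike every inhibitory potential
is below $1$. Since $P$ and $Q$ are nonnegative, $(Av)_{\ee k}\ge-C$.
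\end{proof}

\paragraph{Fluctuations due to random connectivity --}

The order in which neurons fire depends on $Z$, so we need a bound that holds for
all orders at once. We use a dyadic decomposition, as in the Rademacher--Menshov
inequality and in work on rankings of random tournaments~\cite{Vega}.

\begin{lemma}\label{L:random}
With probability at least $1-1/N$, we have $\|Z\|\le C$ and the following holds.
Take any finite run of consecutive spikes in a time window of length at most $1$.
Let $k_p$ be the neuron that fires the $p$th spike, $r^{(p)}$ the trace just before
it, and $r$ the trace at the end of the window. Then
\[
\Bigl|\frac1N\sum_p(AZr^{(p)})_{k_p}\Bigr|\le C\|r\|^{5/3}\|r\|_1^{1/3}.
\]
\end{lemma}

\begin{proof}
Let $Y$ be $Z$ or $AZ$. The entries of $Z$ are independent, centered and
$\mathcal O(\epsilon)$, and $A$ is deterministic with bounded norm. For Euclidean
unit vectors $x,x'$, Hoeffding's inequality gives
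$\Pr(|x^{\mathsf T}Yx'|>t)\le2e^{-cNt^2}$. There are at most $(2eN/n)^{2n}$
submatrices of size $n\times n$, and the unit sphere of $\mathbb R^n$ has a
$\frac14$-net with at most $9^n$ points. By a union bound, with probability at
least $1-1/N$, for all $n\le2N$ every such submatrix has norm at most
\[
C\sqrt{(n/N)\log(2eN/n)}\le C'(n/N)^{1/4}.
\]
In particular $\|Y\|\le C$.

Suppose that $0\le x,x'\le z$ coordinatewise, with $z\neq0$, and let $\delta>0$.
At most $\delta N$ entries of $z$ exceed $\|z\|_1/\delta$. The remaining entries
form a vector of norm at most $\delta^{-1/2}\|z\|_1$. Hence
$|\ip x{Yx'}|\le C\delta^{1/4}\|z\|^2+C\delta^{-1/2}\|z\|\|z\|_1$. Taking
$\delta=(\|z\|_1/\|z\|)^{4/3}$ gives
\begin{equation}\label{E:bilinear}
|\ip x{Yx'}|\le C\|z\|^{5/3}\|z\|_1^{1/3}.
\end{equation}

Let $\tau_p\in[0,1]$ be the spike times measured from the start of the window. Let
$r^{(0)}$ be the trace at the start, $z$ the vector of spike counts, and
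$\mathbf 1_k$ the $k$th coordinate vector. Then $r^{(0)},z\le er$ and
\[
r^{(p)}=e^{-\tau_p}\Bigl(r^{(0)}+\sum_{p'<p}e^{\tau_{p'}}\mathbf 1_{k_{p'}}\Bigr).
\]
The contribution of $r^{(0)}$ is bounded by Eq.~\eqref{E:bilinear}. For the rest,
split the list of spikes into two nearly equal halves, and repeat. Each pair
$p'<p$ is separated in exactly one block $B$. The pairs separated in $B$ contribute
$\ip x{Yx'}$ with $0\le x,x'\le ez_B$, where $z_B$ counts the spikes of $B$. The
blocks at depth $d$ that contain at least two spikes satisfy
\[
\sum_B\|z_B\|^2\le\|z\|^2,\qquad\sum_B\|z_B\|_1^2\le2^{1-d}\|z\|_1^2 .
\]
By Eq.~\eqref{E:bilinear} and H\"older's inequality, they contribute at most
$C2^{-d/6}\|z\|^{5/3}\|z\|_1^{1/3}$. Summing over $d$ completes the proof.
\end{proof}

From now on we work on this event. Because $5/3<2$, the term $\|r\|^2$ supplied by
the reset controls the disorder, however strong the disorder is.

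\begin{lemma}\label{L:energy}
There are finitely many spikes in bounded time. For each small $\eta>0$, all large
$N$ and all $0\le t\le T$,
\begin{equation}\label{E:master}
(1-\eta)F(T)+c\int_t^T\cD\le F(t)+C_\eta\bigl(1+T-t+e^{-2t}\|\zeta\|^2\bigr),
\end{equation}
where $c$ does not depend on $\eta$.
\end{lemma}

\begin{proof}
Consider any stage reached after finitely many spikes, possibly inside a cascade at
time $T$. Cut $[t,T]$ into windows at $T-1,T-2,\dots$. Take a window that starts
at time $t'$ and ends with trace $r$. By Lemmas~\ref{L:descent} and~\ref{L:random},
its spikes raise $F$ by at most
\[
C\|r\|^{5/3}\|r\|_1^{1/3}+C(1+e^{-t'}\|\zeta\|)\|r\|
\le\eta'\|r\|^2+C_{\eta'}\bigl(1+\|r\|_1^2+e^{-2t'}\|\zeta\|^2\bigr)
\]
for any $\eta'>0$. Take $\eta'$ small and then $N$ large. For the last window,
Eq.~\eqref{E:coercive} bounds the terms in $r$ by $\eta F(T)+C_\eta$. For any other
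window, $r$ is at most $e$ times the trace at every time of the next window. The
terms in $r$ are then at most $\eta\int\cD+C_\eta$, with the integral taken over
that next window.

Between spikes, $\|\xi\|\le C\|r\|+e^{-t}\|\zeta\|$, so
$\dot F\le-c\cD+C(1+e^{-t}\|\zeta\|)$. Adding all contributions gives
Eq.~\eqref{E:master}. By Eq.~\eqref{E:coercive}, $r$ is then bounded over all stages
up to any given time, and so is the number of spikes.
\end{proof}

For a network prepared in $\rho^0$ we set $r_\ii(0)=Qr_\ee(0)+\kappa$. Initially
$V_\ii=0$ and $G=0$. Since $H_\epsilon=\bH+\mathcal O(\epsilon)$ and $H$ is
Lipschitz,
\begin{equation}\label{E:prepared}
\|\zeta\|=\mathcal O(1),\qquad F(0)=\sqrt N(\cE(\rho^0)-\cE_{\min})+\mathcal O(1).
\end{equation}

\paragraph{Stability of balanced patterns --}

Put $\Phi=\epsilon F+\cE_{\min}$. The definition of $\cD$, with Eqs.~\eqref{E:F}
and~\eqref{E:coercive}, gives the following fact.
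\begin{itemize}
\item[$(*)$] Along any sequence of states with $N\to\infty$ and $\epsilon\cD\to0$,
the masses are bounded, every weak limit of $\nu$ is steady, and
$\Phi-\cE(\nu)\to0$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{T:bal}]
Eq.~\eqref{E:master} gives $\limsup_T T^{-1}\int_0^T\cD\le C$. We have
$\ip{r_\ee}{|Su|}\le\ip\nu{|u|}$, so Eqs.~\eqref{E:Uu} and~\eqref{E:Uv} give
\begin{equation}\label{E:BD}
\cB\le C(1+\cD+e^{-t}\|\zeta\|).
\end{equation}
This proves Eq.~\eqref{E:bal}. By $(*)$, $\epsilon\cD$ is bounded away from zero
while $r_\ee$ is outside a fixed neighborhood of the steady profiles. Markov's
inequality gives the last claim.
\end{proof}

\begin{lemma}\label{L:trap}
Let $E'<E''$, and suppose that no steady profile has energy in $[E',E'']$. Suppose
also that $e^{-t_0}\|\zeta\|=\mathcal O(1)$ and $\Phi(t_0)\le E''-\delta$ for a
fixed $\delta>0$. Then there is $t_*$ independent of $N$ such that
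$\cE(\nu(t))\le E'+o(1)$ as $N\to\infty$, uniformly in $t\ge t_0+t_*$.
\end{lemma}

\begin{proof}
We may assume $\delta<E''-E'$. By $(*)$ there is $d>0$ such that, for large $N$,
$\epsilon\cD\ge d$ whenever $\Phi\in[E',E'']$. Since $\eta$ is arbitrary,
Eq.~\eqref{E:master} gives
\[
\Phi(t')\le\Phi(t)-c\int_t^{t'}\epsilon\cD+o(1),
\]
uniformly over $t_0\le t\le t'\le t+1$ with $\Phi(t)\le E''$. If
$\Phi(t)\le E''-\delta$, then $\Phi\le E''$ on $[t,t+1]$. Either $\Phi$ stays in
$[E',E'']$ during this interval or it falls below $E'$ at some time in it. Hence
\[
\Phi(t+1)\le\max\{\Phi(t)-cd/2,\ E'+o(1)\}.
\]
By induction, $\Phi\le E'+o(1)$ at all times after a bounded delay. Finally, $m$ is
bounded, so Eq.~\eqref{E:F} gives $\cE(\nu)\le\Phi+\mathcal O(\epsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:pat}]
With $E_0=\cE(\overline\nu)$ we have
\begin{equation}\label{E:parseval}
\cE(\nu)=E_0+\tfrac12\sum_n\wt H(n)\,|\wt\nu(n)-\overline\nu\delta_{n0}|^2 .
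\end{equation}

(i) Here $\cE$ is strictly convex, so $\overline\nu$ is the only steady profile.
Every solution has arbitrarily late times $t_0$ at which $\cD\le C$ and
$e^{-t_0}\|\zeta\|\le1$. By $(*)$, $\Phi(t_0)=E_0+o(1)$. Apply Lemma~\ref{L:trap}
with any $E''>E'>E_0$, and use Eq.~\eqref{E:parseval}.

(ii) We claim that for some $g>0$ no steady profile has energy in $(E_0-2g,E_0)$.
A steady profile satisfies $\cE(\rho)=-f\rho(\Gamma)/2$ and
$\int u_\rho=f-\overline H\rho(\Gamma)$. Suppose that steady profiles $\rho_j$ have
energies below $E_0$ that tend to $E_0$. Then $\int u_{\rho_j}$ is negative and
tends to zero. Every weak limit has $u\equiv0$, and so equals $\overline\nu$
because $\wt H$ never vanishes. As $\overline b=2a$, it follows that
$q_{\rho_j}\to\overline\nu>0$ uniformly. For large $j$ we get
$u_{\rho_j}''=-2aq_{\rho_j}<0$ at the negative minimum of $u_{\rho_j}$. This is
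impossible, which proves the claim.

Now take $E'=E_0-g$ and $\max\{E',\cE(\rho^0)\}<E''<E_0$. By
Eq.~\eqref{E:prepared} and Lemma~\ref{L:trap}, $\cE(\nu(t))\le E_0-g/2$ for all
$t\ge t_*$. Only finitely many $\wt H(n)$ are negative, $\overline H$ is positive,
and $|\wt\nu(n)|\le|\wt r_\ee(n)|$. The result follows from
Eq.~\eqref{E:parseval}.
\end{proof}

\paragraph{Lifetime of a stored position --}

Translating a pattern does not change its energy. However, traces decay at a
finite rate, so a moving pattern leaves traces behind in a region that has become
inhibited. This produces dissipation, which Eq.~\eqref{E:master} limits.

\begin{proof}[Proof of Theorem~\ref{T:mem}]
By Eqs.~\eqref{E:prepared} and~\eqref{E:master}, $F(t)+\int_0^t\cD\le C(1+t)$. With
Eq.~\eqref{E:BD}, this proves the first claim. By Eq.~\eqref{E:coercive},
$\cE(\nu(t))\to\cE_{\min}$ uniformly for $t\le t_N$. Sharp edges and compactness
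then give $\delta>0$ such that, at these times and for large $N$,
\begin{equation}\label{E:edge}
q_\nu\ge\delta\quad\text{wherever}\quad u\ge-\delta .
\end{equation}

For $1\le j\le\lfloor t_N\rfloor$, choose $\tau_j\in[j-1,j]$ with
$\cD(\tau_j)\le\int_{j-1}^j\cD$, and put
$\lambda_j=(\epsilon+\epsilon\cD(\tau_j))^{1/3}$. Let $\tau_0$ be the initial
instant and $\lambda_0=\max|u(\tau_0)-u_{\rho^0}|^{1/2}$, which tends to zero. Then
\begin{equation}\label{E:sum}
\sum_j\lambda_j\le\lambda_0+CN^{-1/6}(1+t_N)\to0 .
\end{equation}

\emph{Step 1.} Work at time $\tau_j$ with $j\ge1$, and write $\lambda=\lambda_j$.
Suppose that $q_\nu\ge\delta$ on an arc and $u\ge-\lambda^2$ at its two ends. We
claim that $|u|\le C_2\lambda^2$ on the arc, for a constant $C_2\ge1$.

The upper bound follows from $u''\ge-C$ and $\int u_+\le\lambda^3$. For the lower
bound, let $(x_1,x_2)$ be a component of $\{u<-\lambda^2\}$ in the arc. Its
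$\nu$-mass is at most $\lambda$, because $\ip{|u|}\nu\le\lambda^3$. The Dirichlet
Green function of this interval gives, for $x_1<x<x_2$,
\[
0<-u(x)-\lambda^2\le2a\,\frac{(x-x_1)(x_2-x)}{x_2-x_1}
\Bigl(\lambda-\frac\delta2(x_2-x_1)\Bigr).
\]
Thus $x_2-x_1<2\lambda/\delta$, and the claim follows.

\emph{Step 2.} Let $I_0$ be a fixed nondegenerate closed arc in
$\{u_{\rho^0}=0\}$. We construct nested arcs $I_j$ on which
$|u(\tau_j)|\le C_2\lambda_j^2$. Given $I_j$, put
$\ell=C_3(\lambda_j+\lambda_{j+1})$ with $C_3$ a large constant. By
Eqs.~\eqref{E:second} and~\eqref{E:edge}, every subarc of $I_j$ of length $2\ell$
has $\nu(\tau_j)$-mass at least $\delta\ell/2$. Since
$\nu(\tau_{j+1})\ge e^{-2}\nu(\tau_j)$, its mass at time $\tau_{j+1}$ exceeds
$\lambda_{j+1}$. So it contains a point where
$|u(\tau_{j+1})|\le\lambda_{j+1}^2$.

As $u$ is uniformly Lipschitz and $\ell\to0$, Eq.~\eqref{E:edge} gives
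$q_\nu\ge\delta$ on $I_j$ at time $\tau_{j+1}$. Step 1 now yields $I_{j+1}$ by
removing at most $2\ell$ from each end of $I_j$. By Eq.~\eqref{E:sum}, the total
length removed tends to zero.

\emph{Step 3.} Pass to a subsequence along which $\nu(t_N)\to\rho$ and
$\nu(\tau_{\lfloor t_N\rfloor})\to\rho'$. Both limits are ground states, and
$\rho\ge e^{-2}\rho'$. By Step 2, $u_{\rho'}=0$ on $I_0$. So Eq.~\eqref{E:steady}
and sharp edges give $I_0\subset\operatorname{supp}\rho$.

At the minimum of $u_{\rho^0}$ in any gap we have $q_{\rho^0}\le0$. By sharp edges,
the gaps of $\rho^0$ have depths, and hence lengths, bounded below. There are
therefore finitely many, and $\operatorname{supp}\rho^0$ is a finite union of arcs
like $I_0$. Thus $\operatorname{supp}\rho^0\subset\operatorname{supp}\rho$ and
$\int u_\rho\,d\rho^0=0$. Ground states have equal masses and $H$ is even, so
$\int u_{\rho^0}\,d\rho=\int u_\rho\,d\rho^0=0$. The density $\rho$ is therefore
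carried by $\{u_{\rho^0}=0\}$, where $\rho^0>0$. This gives the reverse inclusion.
\end{proof}

\paragraph{Networks with Gaussian connectivity --}

For analytic profiles, the conclusion of~\cite{RD} holds even with our weaker
notion of balance, and for all widths. Assumptions (A1)--(A4) are not needed here.

\begin{theorem}\label{T:analytic}
Let the four profiles be real analytic on $\Gamma$ and the inputs constant. Suppose
that $\wt w_{\ee\ii}\wt w_{\ii\ee}\ne\wt w_{\ee\ee}\wt w_{\ii\ii}$ at every $n\ne0$.
On the event $\|Z\|\le C$, every locally balanced family of solutions satisfies
\[
\lim_{N\to\infty}\limsup_{T\to\infty}\frac1T\int_0^T|\wt r_\ee(n,t)|\,dt=0
\qquad(n\ne0).
\]
\end{theorem}

\begin{proof}
Fix $B_0$, and consider states with $N\to\infty$, $\cB\le B_0$ and
$e^{-t}\|\zeta\|\le1$. Any weak limit $(\rho_\ee,\rho_\ii)$ of the traces has square
integrable densities. Put
$h_\alpha=j_\alpha+w_{\alpha\ee}*\rho_\ee-w_{\alpha\ii}*\rho_\ii$. Since $\|\xi\|$
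is bounded, Eq.~\eqref{E:v} gives $h_\ii\equiv0$. It also gives
$\int|h_\ee|\rho_\ee=0$, because $r\le\lambda\min(1,r)+r^2/\lambda$ for every
$\lambda\ge1$.

Either $\rho_\ee=0$, or the analytic function $h_\ee$ vanishes on a set of positive
measure and hence everywhere. In both cases $\wt\rho_\ee(n)=0$ for $n\ne0$. Times
with $\cB>B_0$ contribute at most $C/\sqrt{B_0}$ to the average, since
$|\wt r_\ee(n)|\le\sqrt{\cB}$. Now let $B_0\to\infty$.
\end{proof}

\paragraph{Discussion --}

In the networks studied here, two features of connectivity play separate roles. The
low Fourier modes of $H$ decide whether a pattern forms. The behavior of the
profiles at short distances decides whether it can be carried by balanced neurons
at bounded rates. A profile with a corner lets the mean input vanish on an arc and
be negative elsewhere, which an analytic profile does not. The corresponding static
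distinction, between bounded densities and point masses, is known for equilibria of
nonlocal interaction energies~\cite{Fellner,Carrillo}, and Eq.~\eqref{E:steady} is
an instance of it. Our contribution is to establish the dynamics for randomly
connected spiking neurons, with bounds of order one over unlimited times.

The results have several limits. We have not proved that single spike trains are
irregular. The exponent $1/6$ gives a lower bound on the lifetime of a memory, and
we do not claim that it is optimal. The proofs use one spatial dimension,
instantaneous synapses and the priority of inhibitory spikes. They also use the
absence of a lower voltage barrier, so that silent neurons are hyperpolarized by an
amount of order $\sqrt N$. The simulations in~\cite{RD} include such a barrier and
reset the potential to zero. Whether balanced patterns survive a barrier or synaptic
delays remains open, and our results do not describe the traveling waves seen in
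those simulations.

\end{document}
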